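\documentclass[11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newenvironment{proofof}[1]{\begin{proof}[Proof of #1]}{\end{proof}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\title{Undecidability of Exact $L_{2+}$ Induced Norm Analysis for\\
Finite-Dimensional Continuous-Time Linear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $L_{2+}$ induced norm $\|G\|_{2+}$ is the energy gain of a linear system over nonnegative inputs. Upper and lower bounds for it are known, but no exact counterpart of the bounded real lemma has been found. We prove that none exists for the class of stable finite-dimensional continuous-time systems. In the first part, we treat multi-input systems whose entries are rational polynomials in a parameter ranging over a cube. The pairs of parameter sets on which $\|G\|_{2+}<1$ and $\|G\|_{2+}>1$ are shown to be exactly the disjoint pairs of effectively open sets. Hence both the small-gain condition $\|G\|_{2+}<1$ and the bound $\|G\|_{2+}\le1$ are undecidable, in one fixed dimension and with the state equation $\dot x=-x+w$. In the second part, we prove that the nonstrict bound remains undecidable for scalar transfer functions of bounded order. Here the coefficients are algebraic over $\Q(\ln2/\pi)$, a setting in which the corresponding $H_\infty$ bound is decidable. We finally deduce that no semidefinite or copositive condition of bounded size is exact for these questions and that, in the multi-input case, the order of the positive filters needed to certify the small-gain condition has no computable bound.
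\end{abstract}

\section{Introduction}

The $L_2$ induced norm of a stable finite-dimensional linear time-invariant (LTI) system can be analyzed exactly. By the bounded real lemma, a bound on this norm is equivalent to a linear matrix inequality (LMI) whose size depends only on the dimensions of the system \cite{Rantzer}, and symbolic algorithms compute the norm with a certificate \cite{Quadrat}. We ask whether exact analysis remains possible when only nonnegative inputs are admitted. The resulting gain is the $L_{2+}$ induced norm $\|G\|_{2+}$.

Ebihara and coauthors introduced this norm in discrete time \cite{EbiharaDT} and in continuous time \cite{EbiharaECC,Ebihara}. It has two main uses. The condition $\|G\|_{2+}<1$ guarantees stability of a loop formed by $G$ and rectified linear units (ReLUs), and $\|G_1-G_2\|_{2+}$ is a natural distance between positive systems. The study \cite{Ebihara} gives upper bounds based on positive filters and copositive multipliers, lower bounds based on rectified sinusoids, and the sharp estimate $\|G\|_{2+}\ge\|G\|_2/\sqrt2$. It regards exact computation as inherently difficult, but leaves the nature of the difficulty open.

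Part of the difficulty is static, since testing copositivity of a matrix is co-NP-complete \cite{Murty}. That problem is decidable, however, and is trivial for a single input. Undecidability is known for stability questions on systems that are switched or nonlinear. Examples are switched linear systems in discrete time \cite{BT} and continuous time \cite{Switched}, saturated systems \cite{BBKT}, neural network loops \cite{Korda}, and model predictive control \cite{Lofberg}; see also \cite{Hawkes} for ReLU Hawkes processes. Those results do not cover a single stable LTI system, all of whose free trajectories are known explicitly.

In this paper, we show that the sign constraint on the input is by itself enough to make exact analysis impossible. We first determine all the regions that the inequalities $\|G\|_{2+}<1$ and $\|G\|_{2+}>1$ can define in polynomial families of multi-input systems with rational data (Problem~\ref{pb:multi}). They are exactly the disjoint pairs of regions that an algorithm can exhaust by open boxes. We next show that every such region is the set where $\|G\|_{2+}>1$ for a family of scalar transfer functions, provided that the constant $\ln2/\pi$ may enter the coefficients (Problem~\ref{pb:single}). We then derive undecidability and the resulting limits on LMI and copositive conditions (Problem~\ref{pb:finite}). These results concern exact comparison with a threshold. Approximation to a prescribed accuracy is always possible, as shown in Appendix~\ref{ap:converse}.

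\section{Preliminaries, Motivations, and Problem Settings}

\subsection{Notation}

We write $|\cdot|$, $|\cdot|_1$, and $|\cdot|_\infty$ for the Euclidean, sum, and maximum norms, and $v_+=\max(v,0)$ entrywise. The $L_2$ or $l_2$ norm of a signal is $\|\cdot\|$. A parameter $\theta$ ranges over $\Theta=[0,1]^d$. A rational polynomial is a polynomial with coefficients in $\Q$. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend neither on the signals nor on $\theta$.

We put $\tau=\ln2/\pi$ and denote by $\K$ the field of real numbers that are algebraic over $\Q(\tau)$.

\subsection{Preliminaries on Norms, Networks, and Computability}

We consider systems
\begin{equation}\label{eq:G}
G:\quad \dot x=Ax+Bw,\qquad z=Cx+Dw,
\end{equation}
with $A$ Hurwitz, $w(t)\in\R^{n_w}$, and $z(t)\in\R^{n_z}$. Let $L_{2+}$ be the cone of entrywise nonnegative $L_2$ signals, and define
\[
\|G\|_{2+}=\sup\{\|Gw\|:\ w\in L_{2+},\ \|w\|=1\}.
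\]
Our signals are defined on all of $\R$. By time invariance and density of compactly supported signals, this gives the same norm as the time axis $[0,\infty)$ with $x(0)=0$. A \emph{polynomial family} $G_\theta$ is a system \eqref{eq:G} whose entries are rational polynomials in $\theta$, with $A$ Hurwitz throughout $\Theta$.

A \emph{network} with argument $v$ is a finite list of gates
\[
\alpha_i=\bigl(\psi_i(v,\alpha_1,\dots,\alpha_{i-1})\bigr)_+ ,
\]
where the coefficients of the linear forms $\psi_i$ are rational polynomials in $\theta$ of degree at most one. We also put $\bar\alpha_i=(-\psi_i)_+$. A \emph{ReLU map} is a constant rational matrix times the vector $\alpha(v)$. Such maps are positively homogeneous and Lipschitz, uniformly in $\theta$. They include rational linear maps, maxima, minima, and absolute values.

For nonnegative vectors $p,\bar p$ of the same size as $\alpha$, define
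\begin{equation}\label{eq:P}
r_i=p_i-\bar p_i-\psi_i(v,p_1,\dots,p_{i-1}),\qquad P(v,p,\bar p)=|r|^2+p^T\bar p .
\end{equation}
The next lemma is a quantitative version of the usual description of ReLUs by complementarity; see, e.g., \cite{Raghunathan}.

\begin{lemma}\label{le:gates}
We have $P(v,\alpha(v),\bar\alpha(v))=0$. For all $p,\bar p\ge0$,
\[
|p-\alpha(v)|^2+|\bar p-\bar\alpha(v)|^2\lesssim P(v,p,\bar p).
\]
\end{lemma}

\begin{proofof}{Lemma~\ref{le:gates}}
The first claim is immediate. Let $\mu_i=\min(p_i,\bar p_i)$ and evaluate $\psi_i$ as in \eqref{eq:P}. Then $p_i=(\psi_i+r_i)_++\mu_i$ and $\bar p_i=(-\psi_i-r_i)_++\mu_i$, with $|r_i|,\mu_i\le\sqrt P$. Induction on $i$ gives the estimate.
\end{proofof}

An even function $k$ on $\Z$ or $\R$ is \emph{copositive} if $\sum_{i,j}a_ia_jk(t_i-t_j)\ge0$ for every finite family of points $t_i$ and masses $a_i\ge0$. We use the mass-shifting argument of Motzkin and Straus \cite{MS} in the following form.

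\begin{lemma}\label{le:shift}
If $k$ is not copositive, then some violating family has all $a_i>0$ and $k(t_i-t_j)<k(0)$ for all $i\ne j$.
\end{lemma}

\begin{proofof}{Lemma~\ref{le:shift}}
Take a violating family of least size. If $k(t_i-t_j)\ge k(0)$, the sum is concave under transfer of mass between $t_i$ and $t_j$. One of these points can then be emptied without increasing the sum, contrary to minimality.
\end{proofof}

A set $U\subset\Theta$ is \emph{effectively open} if some algorithm lists open $|\cdot|_\infty$-balls, with rational centers in $\Theta$ and rational radii, whose union meets $\Theta$ in $U$ \cite{Weihrauch}. The list may be empty, finite, or infinite.

By the Tarski--Seidenberg theorem \cite{BPR}, a first-order formula built from real polynomial inequalities defines a semialgebraic set, and a sentence of this kind with rational data is decidable. Decidability also holds for data in $\K$. Indeed, $2=(-1)^{-\mathrm{j}\tau}$, so $\tau$ is transcendental by the Gelfond--Schneider theorem \cite{Baker}. The sign at $\tau$ of a nonzero rational polynomial can therefore be found by numerical evaluation, and this is all that remains after quantifier elimination. In particular, $\|G\|_2\le1$ is decidable over $\K$.

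\subsection{Motivations: Exactness of Copositive Conditions}

A positive filter of order $n_p$ is given by a Hurwitz Metzler matrix $A_p\in\R^{n_p\times n_p}$ and an entrywise nonnegative $B_p$. Put $A_a=\diag(A,A_p)$, $B_a=[\,B^T\ B_p^T\,]^T$, and $C_a=[\,C\ 0\,]$. By \cite[Theorem~1]{Ebihara}, the bound $\|G\|_{2+}\le\gamma$ holds for $\gamma>0$ if
\begin{equation}\label{eq:COP}
\begin{bmatrix}
P_aA_a+A_a^TP_a+C_a^TC_a & P_aB_a+C_a^TD\\
B_a^TP_a+D^TC_a & D^TD-\gamma^2I
\end{bmatrix}
+\diag(0,Q_a)\preceq0
\end{equation}
for some symmetric $P_a$ and some copositive matrix $Q_a$ of size $n_p+n_w$.

One might hope that a well-chosen filter, of an order determined by $G$, makes \eqref{eq:COP} exact. Failing that, one might hope for a different finite condition, at least for a single input. Either would turn the $L_{2+}$ small-gain theorem into a test as definite as the classical one.

\subsection{Problem Settings}

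For a polynomial family, the region $\{\theta:\|G_\theta\|_2<1\}$ is semialgebraic. We first ask for the corresponding description under nonnegative inputs.

\begin{problem}[Multi-Input Case]\label{pb:multi}
Characterize the pairs of sets
\begin{equation}\label{eq:U}
U_-=\{\theta\in\Theta:\|G_\theta\|_{2+}<1\},\qquad U_+=\{\theta\in\Theta:\|G_\theta\|_{2+}>1\}
\end{equation}
that arise from polynomial families.
\end{problem}

With a single input, static copositivity is trivial and only the dynamics can cause difficulty.

\begin{problem}[Single-Input Case]\label{pb:single}
Determine whether the set $U_+$ can be equally complicated for scalar transfer functions of bounded order.
\end{problem}

\begin{problem}[Finite Tests]\label{pb:finite}
Determine whether bounds on $\|G\|_{2+}$ can be decided by an algorithm, and in particular by \eqref{eq:COP} with a filter of computable order.
\end{problem}

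\subsection{Novel Aspects Over Earlier Studies}

Besides the two elementary devices above, we borrow the simulation of machines by differential equations with a two-phase clock \cite{Branicky} and the use of sets with distinct differences to embed a graph in a translation-invariant one \cite{BabaiSos}. The new steps are as follows.
\begin{itemize}
\item[(i)] A machine is simulated along one trajectory, whereas an induced norm involves every input. Lemma~\ref{le:launch} uses two storage functions to control all inputs. It handles the strict and the nonstrict bound in one construction.
\item[(ii)] The samples of a finite-dimensional continuous-time impulse response cannot terminate unless they all vanish, because a matrix exponential is invertible. Constructions with finite memory therefore do not carry over to one input. Lemma~\ref{le:scalar} supplies an infinite tail whose effect cancels exactly on the intended signals.
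\item[(iii)] A continuous-time input need not respect any sampling grid. Lemma~\ref{le:lattice} shows that a term of order three removes all advantage of leaving the grid.
\end{itemize}

\section{Main Results for Exact Analysis: Multi-Input Case}\label{sec:multi}

The following theorem solves Problem~\ref{pb:multi}.

\begin{theorem}\label{th:multi}
For $U_-,U_+\subset\Theta$, the following statements are equivalent.
\begin{itemize}
\item[(i)] The sets $U_-$ and $U_+$ are disjoint and effectively open.
\item[(ii)] Some polynomial family satisfies \eqref{eq:U}.
\item[(iii)] Some polynomial family of the form
\begin{equation}\label{eq:lag}
\dot x=-x+w,\qquad z=C_\theta x+D_\theta w,
\end{equation}
with $C_\theta,D_\theta$ of degree at most two in $\theta$, satisfies \eqref{eq:U}.
\end{itemize}
\end{theorem}

Clearly (iii) implies (ii), and Appendix~\ref{ap:converse} shows that (ii) implies (i). In this section we assume (i) and construct \eqref{eq:lag}.

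\subsection{Starting a Computation by a Nonnegative Input}

We begin with an autonomous system that runs through the two lists of balls. The proof is in Appendix~\ref{ap:machine}.

\begin{lemma}\label{le:machine}
Let $U_-,U_+$ be effectively open. There are a ReLU map $f$ independent of $\theta$, scalar ReLU maps $Y_-,Y_+\ge0$, and a rational vector $\xi_0\ne0$ such that the solution of $\dot\zeta=f(\zeta)$, $\zeta(0)=\xi_0$, satisfies
\[
\theta\in U_\pm\iff Y_\pm(\zeta(t))>0\ \text{ for some } t\ge0 .
\]
The same holds, with other data, for the recursion $\zeta(t+1)=f(\zeta(t))$. In that case we may take $f\ge0$ and $\xi_0\ge0$.
\end{lemma}

Take the continuous-time version. Choose a rational $\epsilon>0$ such that $F=\epsilon f$ has Lipschitz constant at most $1/2$. Put $g(\xi)=-\xi+F(\xi)$ and $b=\xi_0-g(\xi_0)$. For a scalar input $u\in L_{2+}$, consider
\begin{equation}\label{eq:ideal}
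\dot\xi=g(\xi)+bu,\qquad y_0=\min\bigl(u,\,|\xi-u\xi_0|_1\bigr),\qquad y_\pm=Y_\pm(\xi).
\end{equation}
The filter $1/(s+1)$ has gain one, so the contraction principle gives a unique solution $\xi\in L_2$, with $\|\xi\|\lesssim\|u\|$. Since $\dot\xi\in L_2$ as well, $\xi(t)\to0$ as $t\to\pm\infty$.

The output $y_0$ vanishes when the input is off, and also when it pushes the state outward along the ray through $\xi_0$. It measures every other use of the input.

\begin{lemma}\label{le:launch}
The system \eqref{eq:ideal} has the following properties.
\begin{itemize}
\item[(a)] Let $u^\star(t)=e^t$ for $t<0$ and $u^\star(t)=0$ otherwise. For this input, $y_0=0$, and $\|y_\pm\|>0$ if and only if $\theta\in U_\pm$.
\item[(b)] If $\theta\notin U_+$, then $\|y_+\|\lesssim\|y_0\|$ for all $u\in L_{2+}$.
\item[(c)] If $\theta\in U_-$, there is a constant $c_\theta$ such that $\|u\|\le c_\theta(\|y_0\|+\|y_-\|)$ for all $u\in L_{2+}$.
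\end{itemize}
\end{lemma}

\begin{proofof}{Lemma~\ref{le:launch}}
(a) By homogeneity, the solution is $e^t\xi_0$ for $t\le0$ and $e^{-t}\zeta(\epsilon t)$ for $t\ge0$. The claim follows from Lemma~\ref{le:machine}.

For the other parts, note that $\dot\xi=g(\xi)-g(u\xi_0)+u\xi_0$. Depending on which term attains the minimum in $y_0$, one of the following holds at almost every time:
\begin{align*}
\text{(I)}\quad& u=y_0, && \dot\xi=g(\xi)+O(y_0);\\
\text{(II)}\quad& |\xi-u\xi_0|\le y_0, && \dot\xi=\xi+O(y_0).
\end{align*}
The flow $\varphi_t$ of $g$ is positively homogeneous and satisfies $|\varphi_t\xi-\varphi_t\xi'|\le e^{-t/2}|\xi-\xi'|$ for $t\ge0$. To differentiate a locally Lipschitz function along $\xi$, we compare $\xi(t+h)$ with $\varphi_h\xi(t)$ in case (I), and with $e^h\xi(t)$ in case (II).

(b) Define
\[
V_+(\xi)=\sup_{t\ge0}e^{t/2}Y_+(\varphi_t\xi).
\]
This function is positively homogeneous and has the same Lipschitz bound as $Y_+$. It satisfies $V_+\ge Y_+$ and $V_+(\varphi_h\xi)\le e^{-h/2}V_+(\xi)$. Since $\theta\notin U_+$, we have $V_+(\xi_0)=0$.

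In case (I), we obtain
\begin{equation}\label{eq:Vplus}
\dot V_+\le-\tfrac12V_++O(y_0).
\end{equation}
In case (II), we have $\dot V_+\le V_++O(y_0)$ and $V_+(\xi)\le V_+(u\xi_0)+O(y_0)=O(y_0)$, so \eqref{eq:Vplus} holds again. Multiplying by $V_+$ and integrating over $\R$ gives $\|y_+\|\le\|V_+(\xi)\|\lesssim\|y_0\|$.

(c) Define
\[
V_-(\xi)=\int_0^\infty Y_-(\varphi_t\xi)^2\,dt,\qquad
\delta=\frac{V_-(\xi_0)}{2|\xi_0|^2},\qquad W(\xi)=\delta|\xi|^2-V_-(\xi).
\]
Here $\delta>0$ because $\theta\in U_-$. The function $W$ is positively homogeneous of degree two, and $|W(\xi)-W(\xi')|\lesssim(|\xi|+|\xi'|)|\xi-\xi'|$.

In case (I), the inequality $2\xi^Tg(\xi)\le-|\xi|^2$ gives
\begin{equation}\label{eq:W}
\dot W\le-\delta|\xi|^2+y_-^2+O\bigl(|\xi|y_0+y_0^2\bigr).
\end{equation}
In case (II), we have $\dot W\le2W+O(|\xi|y_0)$. The function $W+\delta|\cdot|^2$ vanishes at $u\xi_0$, so $W(\xi)=-\delta|\xi|^2+O(|\xi|y_0+y_0^2)$. Thus \eqref{eq:W} holds in this case too. Integration yields
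\[
\delta\|\xi\|^2\le\|y_-\|^2+O\bigl(\|\xi\|\|y_0\|+\|y_0\|^2\bigr).
\]
Finally, $u\lesssim|\xi|+y_0$ in both cases, and (c) follows.
\end{proofof}

\subsection{Reduction to a Linear System}

We now make each gate of \eqref{eq:ideal} a pair of nonnegative inputs.

\begin{proofof}{Theorem~\ref{th:multi}}
Choose one network with argument $(\xi,u)$ in which $y_0,y_-,y_+$ are gates and $F(\xi)=B_F\alpha(\xi,u)$ for a constant matrix $B_F$. Let $w=(u,p,\bar p)\in L_{2+}$, and let $p_0,p_-,p_+$ be the entries of $p$ that belong to those three gates. Let $x=(x_u,x_p,x_{\bar p})$ solve $\dot x=-x+w$, and put
\[
\tilde\xi=B_Fx_p+bx_u,\qquad \cP(w)=\int_\R P\bigl((\tilde\xi,u),p,\bar p\bigr)\,dt .
\]
Then
\[
\dot{\tilde\xi}=g(\tilde\xi)+bu+B_F\bigl(p-\alpha(\tilde\xi,u)\bigr).
\]
Let $\xi$ solve \eqref{eq:ideal} for the same $u$. Lemma~\ref{le:gates} gives $\|\tilde\xi-\xi\|\le\frac12\|\tilde\xi-\xi\|+O(\cP(w)^{1/2})$. Using that lemma again, we see that $w^u=(u,\alpha(\xi,u),\bar\alpha(\xi,u))$ satisfies
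\begin{equation}\label{eq:close}
\|w-w^u\|^2\lesssim\cP(w),\qquad \cP(w^u)=0,\qquad \|w^u\|\lesssim\|u\|.
\end{equation}

Put $\cP_1(w)=\cP(w)+\|p_0\|^2+\|p_-\|^2$. If $\theta\notin U_+$, then \eqref{eq:close} and Lemma~\ref{le:launch}(b) give $\|p_+\|^2\lesssim\cP_1(w)$. Hence there is a rational $\eta>0$ such that the quadratic form
\[
\sigma_\theta(w)=\cP_1(w)-\eta\|p_+\|^2
\]
satisfies $\sigma_\theta\ge\cP_1/2$ on $L_{2+}$ for every $\theta\notin U_+$. Write $w^\star=w^{u^\star}$. Parts (a) and (c) of Lemma~\ref{le:launch}, together with \eqref{eq:close} and $U_-\cap U_+=\emptyset$, lead to three cases.
\begin{itemize}
\item If $\theta\in U_-$, then $\sigma_\theta(w)\ge c\|w\|^2$ on $L_{2+}$ for some $c>0$ depending on $\theta$.
\item If $\theta\in U_+$, then $\sigma_\theta(w^\star)<0$.
\item Otherwise, $\sigma_\theta\ge0$ on $L_{2+}$ and $\sigma_\theta(w^\star)=0$.
\end{itemize}

It remains to express these signs through an output with rational coefficients. Let $\chi=(w-x,x)$. Its two parts are the responses of $s/(s+1)$ and $1/(s+1)$ to $w$, so $\|\chi\|=\|w\|$. The residual in \eqref{eq:P} is $r=E_\theta\chi$ with $E_\theta$ affine in $\theta$, and
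\[
\sigma_\theta(w)=\int_\R\chi^T(X_\theta+S)\chi\,dt,\qquad X_\theta=E_\theta^TE_\theta,
\]
for a constant rational symmetric $S$. Choose a rational $\varepsilon>0$ with $\varepsilon X_\theta\preceq I$ on $\Theta$ and $\varepsilon S\prec3I$. An $LDL^T$ factorization and the four-square theorem give a rational matrix $M_0$ with $M_0^TM_0=(3I-\varepsilon S)/4$. Define
\[
z=\begin{bmatrix}\frac12(I-\varepsilon X_\theta)\\ M_0\end{bmatrix}\chi .
\]
This is a family of the form \eqref{eq:lag}, and
\[
|\chi|^2-|z|^2=\tfrac\varepsilon4\,\chi^T(2X_\theta-\varepsilon X_\theta^2+S)\chi .
\]
Since $X_\theta\preceq2X_\theta-\varepsilon X_\theta^2\preceq2X_\theta$, we obtain
\[
\tfrac\varepsilon4\sigma_\theta(w)\le\|w\|^2-\|z\|^2\le\tfrac\varepsilon4\bigl(\sigma_\theta(w)+\|r\|^2\bigr).
\]
For $w^\star$ we have $r=0$. The three cases therefore give $\|G_\theta\|_{2+}<1$, $\|G_\theta\|_{2+}>1$, and $\|G_\theta\|_{2+}=1$, respectively.
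\end{proofof}

\begin{remark}
The degree two in (iii) cannot be lowered. If $C_\theta,D_\theta$ are affine, then $\|G_\theta\|_{2+}$ is convex in $\theta$, and $U_-$ is a convex set.
\end{remark}

\section{Main Results for Exact Analysis: Single-Input Case}\label{sec:single}

The preceding construction uses two inputs per gate. The next theorem answers Problem~\ref{pb:single}: for the set $U_+$, one input and one output suffice.

\begin{theorem}\label{th:single}
Let $U\subset\Theta$ be effectively open. There are scalar transfer functions $G_\theta(s)=m_\theta(s)/a(s)$, with $m_\theta$ and $a$ monic Hurwitz polynomials of the same degree, such that
\[
\|G_\theta\|_{2+}>1\quad(\theta\in U),\qquad \|G_\theta\|_{2+}=1\quad(\theta\in\Theta\setminus U).
\]
The denominator $a\in\K[s]$ does not depend on $\theta$, and $m_\theta(s)m_\theta(-s)$ belongs to $\K[\theta,s]$ and has degree at most two in $\theta$. In particular, $m_\theta$ depends semialgebraically on $\theta$. For rational $\theta$, it belongs to $\K[s]$ and can be computed exactly.
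\end{theorem}

We first encode $U$ in a quadratic form on vector sequences. We then interleave the entries into one scalar sequence, and finally pass to continuous time.

\subsection{Reduction to a Single-Lag Form}

A \emph{single-lag form} on vector sequences $y\in l_2(\Z)$ is $\sigma(y)=\cB(y,y)$, where
\[
\cB(y,y')=\sum_{n\in\Z}\sum_{a,b}K_{ab}\,y_a(n)\,y'_b(n+\lambda_{ab}),
\]
$K$ is symmetric, and $\lambda_{ab}=-\lambda_{ba}\in\{0,\pm1\}$. Thus each pair of variables interacts at only one lag, and $\cB$ is symmetric.

\begin{lemma}\label{le:lagform}
There is a single-lag form $\sigma$, with lags independent of $\theta$ and with $K_{ab}$ rational polynomials in $\theta$ of degree at most two, that has the following properties. If $\theta\in U$, then $\sigma(y)<0$ for some finitely supported $y\ge0$. If $\theta\notin U$, then all $y\ge0$ satisfy
\begin{equation}\label{eq:envelope}
\sum_n\Bigl(\max_{|n'-n|\le1}|y(n')|_\infty-8y_1(n)\Bigr)_+^2\lesssim\sigma(y).
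\end{equation}
\end{lemma}

\begin{proofof}{Lemma~\ref{le:lagform}}
Use the discrete-time version of Lemma~\ref{le:machine} with $U_+=U$. Scale $f$ by a positive rational number to obtain a map $F$ with Lipschitz constant at most $1/2$. Take a network with argument $(\xi,u)$ that has the entries of $(F(\xi)+\xi_0u)_+$, the value $\min(u,|\xi|_1)_+$, and $Y_+(\xi)$ among its gates. Call the corresponding parts of $p$ by $p_F,p_0,p_+$. For nonnegative sequences $(u,\xi,\xi',p,\bar p)$, define $\rho(n)\ge0$ by
\[
\rho(n)^2=P\bigl((\xi,u),p,\bar p\bigr)+|\xi'-p_F|^2+|\xi(n+1)-\xi'|^2+p_0^2 ,
\]
where omitted time arguments equal $n$. The form $\sigma_0=\|\rho\|^2-\eta\|p_+\|^2$ is single-lag, because $\xi_i'$ meets $\xi_i$ only in the third term.

Suppose $\theta\notin U$. The function $V(\xi)=\sup_{n\ge0}2^nY_+(F^n(\xi))$ is Lipschitz and positively homogeneous, with $V\circ F\le V/2$ and $V(\xi_0)=0$. Comparing $F(\xi)+\xi_0u$ with each of its two summands gives
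\[
V(F(\xi)+\xi_0u)\le\tfrac12V(\xi)+O\bigl(\min(u,|\xi|_1)\bigr).
\]
By Lemma~\ref{le:gates}, we obtain $V(\xi(n+1))\le\frac12V(\xi(n))+O(\rho(n))$ and $p_+\le V(\xi)+O(\rho)$. Hence $\|p_+\|\lesssim\|\rho\|$, and we fix a rational $\eta>0$ for which $\sigma_0\ge0$ whenever $\theta\notin U$.

If $\theta\in U$, the exact response to a unit impulse $u$ has $\rho=0$ and $p_+\ne0$. It makes $\sigma_0$ negative, and so does a long finite truncation.

We now append nonnegative variables $M,M',M'',s,s'$, and one variable $s_a$ for each old variable $y_a$. Let $\sigma$ be $\sigma_0$ plus the squared $l_2$ norms of the residuals
\[
M(n+1)-M',\quad M'-M'',\quad 2M-M''-s,\quad 2M''-M-s',\quad M-y_a-s_a .
\]
This form is still single-lag. Up to a constant times the nearby residuals, every variable at time $n$ is at most $4M(n)$, and $M(n\pm1)\le2M(n)$. Renumbering so that $y_1=M$, we obtain \eqref{eq:envelope} for $\theta\notin U$.

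For $\theta\in U$, take a finitely supported sequence with $\sigma_0<0$, and let $M(n)$ be a large multiple of $2^{-|n|}$. The other new variables can then be chosen to make all residuals zero. A further truncation completes the proof.
\end{proofof}

Inequality \eqref{eq:envelope} says that a signal cannot end abruptly without cost. We use it to control interactions between distant pieces of a scalar signal.

\subsection{Interleaving into One Input}

\begin{lemma}\label{le:scalar}
There are an integer $J\ge2$ and even functions $k_\theta$ on $\Z$ such that $k_\theta$ is copositive if and only if $\theta\notin U$, and
\[
k_\theta(\nu)=2^{-J\nu}\phi_\theta(\nu)\qquad(\nu\ge0).
\]
Here $\phi_\theta$ is periodic, with period independent of $\theta$, and its values are rational polynomials in $\theta$ of degree at most two.
\end{lemma}

\begin{proofof}{Lemma~\ref{le:scalar}}
We omit the subscript $\theta$. The hidden constants in this proof do not depend on $J$.

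\emph{Step 1: Four copies.}
Let $\sigma$ and $\cB$ come from Lemma~\ref{le:lagform}. Let $w=(w^1,w^2,w^3,w^4)$ consist of four sequences of the size of $y$. We call its scalar entries \emph{channels} and number them $c=1,\dots,m$. Two channels inherit the lag $\lambda_{cc'}$ of the variables that they copy. Define
\[
\Delta(w,\tilde w)=\sum_{\ell<\ell'}\langle w^\ell-w^{\ell'},\tilde w^\ell-\tilde w^{\ell'}\rangle,\qquad
\hat\sigma(w)=\cB(w^1,w^2)+\kappa\Delta(w,w).
\]
With $\bar y=(w^1+w^2)/2$, we have $\cB(w^1,w^2)=\sigma(\bar y)-\sigma((w^1-w^2)/2)$. We can therefore fix an integer $\kappa$ such that $\hat\sigma(w)\ge\sigma(\bar y)+\Delta(w,w)$ on $\Theta$.

Call the three channels $w_1^1,w_1^2,w_1^3$ the \emph{markers}, and put
\begin{equation}\label{eq:e}
e(n)=\Bigl(\max_{|n'-n|\le1}|w(n')|_\infty-8\min_{\ell\le3}w_1^\ell(n)\Bigr)_+ .
\end{equation}
Applying \eqref{eq:envelope} to $\bar y$ gives
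\begin{equation}\label{eq:slack}
\|e\|^2+\Delta(w,w)\lesssim\hat\sigma(w)\qquad(w\ge0,\ \theta\notin U).
\end{equation}

\emph{Step 2: The scalar function.}
Let $L=4^{m+1}$. If integers $|\mu_c|\le3$ satisfy $\sum_c\mu_c4^c\equiv0\pmod L$, then
\begin{equation}\label{eq:sidon}
\mu_1=\dots=\mu_m=0 .
\end{equation}
Indeed, the sum has modulus less than $L$, so it is zero, and the first nonzero $\mu_c$ would be divisible by $4$.

Give channel $c$ the offset $o_c=4^c$ if it belongs to copy 1 or 2, $o_c=4^c-2L$ if it belongs to copy 3, and $o_c=4^c+2L$ if it belongs to copy 4. We identify $w$ with the scalar sequence $v$ given by $v(nL+o_c)=w_c(n)$ and supported on
\[
\Gamma=\{nL+o_c:\ n\in\Z,\ 1\le c\le m\}.
\]
We call $n$ the \emph{cell} of the site $nL+o_c$. An integer is \emph{allowed} if it is a difference of two points of $\Gamma$. The \emph{links} are the allowed integers
\[
l_{cc'}=\lambda_{cc'}L+o_{c'}-o_c\qquad(c\ne c').
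\]
They satisfy $l_{c'c}=-l_{cc'}$ and $|l_{cc'}|<6L$. By \eqref{eq:sidon}, they are nonzero and pairwise distinct modulo $L$.

Consider the nonsymmetric bilinear form
\[
\cT(w,\tilde w)=\kappa\Delta(w,\tilde w)+\tfrac12\cB(w^1-w^4,\tilde w^2-\tilde w^3)+\tfrac12\cB(w^2-w^4,\tilde w^1-\tilde w^3).
\]
It involves only differences of copies, so
\begin{equation}\label{eq:Tbound}
|\cT(w,\tilde w)|^2\lesssim\Delta(w,w)\Delta(\tilde w,\tilde w).
\end{equation}
It has the expansion $\sum_n\sum_{c,c'}T_{cc'}w_c(n)\tilde w_{c'}(n+\lambda_{cc'})$, with $T_{cc}=3\kappa$. Define a function $T$ on $\Z$ by
\[
T(\nu)=\begin{cases}
T_{cc'}&\text{if }\nu=l_{cc'},\\
3\kappa&\text{if }\nu=0,\text{ or if }0<\nu\le18L\text{ and }\nu\text{ is not allowed},\\
0&\text{otherwise.}
\end{cases}
\]
For sequences supported on $\Gamma$, we then have
\begin{equation}\label{eq:twoforms}
\sum_{i,i'}T(i'-i)v(i)\tilde v(i')=\cT(w,\tilde w),\qquad
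\sum_{i,i'}T(|i'-i|)v(i)v(i')=\hat\sigma(w).
\end{equation}
The first identity follows from the definition of $T$. For the second, note that $\cT$ differs from the symmetric bilinear form of $\hat\sigma$ only by the $\cB$-terms containing $w^4$ or $\tilde w^3$. By the choice of offsets, all these terms have negative links. They do not affect the values $T(|i'-i|)$.

Let $q=2^{-24LJ}$, and define
\[
k(\nu)=\sum_{j\ge0}q^j\,T(|\nu|-24Lj).
\]
The function $T$ is supported in $(-6L,18L]$. Hence $k=T$ on $[0,18L]$, and $k(\nu+24L)=qk(\nu)$ for $\nu\ge0$. Thus $k$ has the required form.

Write $\sigma_k(v)=\sum_{i,i'}k(i-i')v(i)v(i')$. For $v$ supported on $\Gamma$, the identities \eqref{eq:twoforms} give
\begin{equation}\label{eq:onframe}
\sigma_k(v)=\hat\sigma(w)+2\sum_{j\ge1}q^j\,\cT\bigl(w,w(\cdot+24j)\bigr).
\end{equation}
If all four copies equal $y$, the right side is exactly $\sigma(y)$. Therefore $k$ is not copositive for $\theta\in U$.

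From now on, let $\theta\notin U$. For large $J$, it follows from \eqref{eq:slack}, \eqref{eq:Tbound}, and \eqref{eq:onframe} that
\begin{equation}\label{eq:framebound}
\sigma_k(v)\ge\tfrac12\hat\sigma(w)\gtrsim\|e\|^2
\end{equation}
for every $v\ge0$ supported on $\Gamma$. We must extend nonnegativity to arbitrary supports.

\emph{Step 3: The structure of a violating support.}
Call each translate of $\Gamma$ or $-\Gamma$ a \emph{frame}. We claim that a set whose differences are all allowed lies in a frame, and that this frame is unique if the set has at least three residues modulo $L$.

To see this, translate the set so that it contains $0$. By \eqref{eq:sidon}, each nonzero residue is $4^c-4^{c'}$ for a unique pair $(c,c')$. Again by \eqref{eq:sidon}, two such residues have an allowed difference only if their pairs agree in the first or the second entry. Hence all the pairs share the first entry $c$, or all share the second entry $c'$. The set then lies in $o_c-\Gamma$ or in $\Gamma-o_{c'}$, respectively. These are also the only two frames containing $0$ and $4^c-4^{c'}$, so two distinct pairs determine at most one frame. This proves the claim.

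Suppose that $k$ is not copositive. By Lemma~\ref{le:shift}, there is $v\ge0$ with $\sigma_k(v)<0$ and with finite support $S$ in which every difference of size at most $18L$ is allowed. Join two points of $S$ when their difference is a link.

Each connected component $\cC$ of this graph lies in a frame. This is clear if it has at most two points. Otherwise, consider its paths with two edges. Since distinct links have distinct nonzero residues, such a path has three distinct residues, and so lies in a unique frame. Two such paths that share an edge have a union of diameter less than $18L$, so their frames coincide. Because the line graph of $\cC$ is connected, all these frames coincide.

The form $\sigma_k$ and the set of links are invariant under reflection, and only differences of sites matter. For each $\cC$ we may thus use coordinates in which $\cC\subset\Gamma$. The restriction $v_\cC$ defines $w_\cC$ and $e_\cC$, and satisfies \eqref{eq:framebound}.

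\emph{Step 4: Interaction between components.}
If two points of different components are at distance at most $18L$, their difference is allowed and is not a link. The value of $k$ there is zero. Consider then $i\in\cC$ and $i'\in S\setminus\cC$ at distance $\nu>18L$, in the coordinates of $\cC$.

Call a cell \emph{full} if its three marker sites belong to $\cC$. We claim that some cell $n_0$ within distance $3$ of $n'=\lfloor i'/L\rfloor$ is not full. Suppose the contrary. By Step~3, the point $i'$ and the three markers of cell $n'$ lie in a frame, which must be $\Gamma$. So $i'=n''L+o_c$ with $|n''-n'|\le2$. Choose a marker channel $c'\ne c$. Its site in cell $n''+\lambda_{cc'}$ belongs to $\cC$ and is joined to $i'$, which is a contradiction.

By \eqref{eq:e}, we have $|w_\cC(n)|_\infty\le e_\cC(n_0)$ for $|n-n_0|\le1$. For all $n$, we also have $|w_\cC(n\pm1)|_\infty\le8|w_\cC(n)|_\infty+e_\cC(n)$. The cell $n_i$ of $i$ satisfies $|n_i-n_0|\le\nu/L+6\le\nu$. Iteration and the Cauchy--Schwarz inequality give
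\[
v(i)^2\le64^\nu(2\nu+1)\sum_{|n-n_i|\le\nu}e_\cC(n)^2 .
\]
The same estimate holds for $i'$ in its own component. Each cell has $m$ sites, and $2v(i)v(i')\le v(i)^2+v(i')^2$. The total interaction between components is therefore at most
\[
2m\Bigl(\sum_{\nu>18L}|k(\nu)|\,64^\nu(2\nu+1)^2\Bigr)\sum_\cC\|e_\cC\|^2
\]
in modulus. The sum in parentheses contains only terms with a positive power of $q$, and tends to zero as $J\to\infty$, uniformly in $\theta$. For a fixed large $J$, \eqref{eq:framebound} now gives $\sigma_k(v)\ge0$. This contradiction completes the proof.
\end{proofof}

\subsection{Passage to Continuous Time}

\begin{lemma}\label{le:lattice}
For each $c_0>0$, there is $\Lambda>0$ with the following property. Let $k$ be copositive on $\Z$, with $|k(\nu)|\le c_04^{-|\nu|}$. If an even function $h$ on $\R$ agrees with $k$ on $\Z$ and satisfies
\begin{equation}\label{eq:wells}
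h(t)\ge k(\nu)+\Lambda\,2^{-|t|}(t-\nu)^2\qquad(\nu\in\Z,\ |t-\nu|\le1/2),
\end{equation}
then $h$ is copositive on $\R$.
\end{lemma}

\begin{proofof}{Lemma~\ref{le:lattice}}
Suppose not. By Lemma~\ref{le:shift} and \eqref{eq:wells} with $\nu=0$, there is a violating family with masses $a_i>0$ at points $t_i$ that are more than $1/2$ apart. Let $\nu_{ij}=-\nu_{ji}$ be an integer nearest to $t_j-t_i$, and put
\[
\delta_{ij}=|t_j-t_i-\nu_{ij}|,\qquad W_{ij}=a_ia_j2^{-|t_i-t_j|}.
\]
We round the points to integers along a tree whose edges have large weights $W_{ij}$. Hidden constants depend only on $c_0$.

Let $\Phi(t)=\max_ja_j2^{-|t-t_j|}$, and call $i$ a \emph{pivot} if $\Phi(t_i)=a_i$. By the triangle inequality, an index that attains the maximum at some $t$ is a pivot, and any pivot between it and $t$ also attains the maximum there. So $\Phi(t)$ is attained by the nearest pivot on the left or on the right of $t$.

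Join consecutive pivots by an edge, and locate this edge at the point between them where both attain $\Phi$. Join each other index $i$ to a neighboring pivot that attains $\Phi(t_i)$, and locate this edge at $t_i$. We obtain a tree.

Fix $t_i<t_j$ and put $R=t_j-t_i$. Every edge $E$ of the tree path from $i$ to $j$ is located in $[t_i,t_j]$. This interval contains at most $2R+1$ points, so the path has at most $2R+2$ edges. Moreover,
\begin{equation}\label{eq:heavy}
W_E\ge W_{ij}.
\end{equation}
Indeed, an edge between pivots that is located at $t$ has weight $\Phi(t)^2\ge a_i2^{-(t-t_i)}a_j2^{-(t_j-t)}$. The edge attaching a nonpivot $i$ has weight $a_i\Phi(t_i)\ge W_{ij}$, and likewise for $j$.

Delete the edges with $\delta_E>1/8$. In each remaining subtree, choose integers $n_i$ such that $n_j-n_i=\nu_{ij}$ along the edges. Put $k_{ij}=k(n_j-n_i)$ for indices in the same subtree, and $k_{ij}=0$ otherwise. Copositivity of $k$ gives $\sum_{i,j}a_ia_jk_{ij}\ge0$.

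If the $\delta_E$ along the path from $i$ to $j$ sum to at most $1/8$, then $k_{ij}=k(\nu_{ij})$. Otherwise, $1\le64(2R+2)\sum_E\delta_E^2$. In either case $|k_{ij}|+|k(\nu_{ij})|\lesssim2^{-3R/2}$, because $n_j-n_i\ge R-(2R+2)/8$ within a subtree. Together with \eqref{eq:heavy}, this yields
\[
a_ia_j|k_{ij}-k(\nu_{ij})|\lesssim(R+1)2^{-R/2}\sum_{E\text{ on the path}}W_E\delta_E^2 .
\]
An edge is used only by pairs that enclose its location. Since the points are separated, the factors $(R+1)2^{-R/2}$ of these pairs have a bounded sum. Consequently,
\[
\sum_{i,j}a_ia_jk(\nu_{ij})\ge-c_1\sum_{i,j}W_{ij}\delta_{ij}^2
\]
with $c_1$ depending only on $c_0$. If $\Lambda\ge c_1$, then \eqref{eq:wells} gives $\sum_{i,j}a_ia_jh(t_i-t_j)\ge0$, a contradiction.
\end{proofof}

\begin{proofof}{Theorem~\ref{th:single}}
Extend $\phi_\theta$ from Lemma~\ref{le:scalar} to a real trigonometric polynomial of the same period by discrete Fourier interpolation. Its coefficients are polynomials in $\theta$ of degree at most two, with real algebraic coefficients. For $t\ge0$, put
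\[
h_0(t)=2^{-Jt}\phi_\theta(t),\qquad h_1(t)=h_0(t)-\frac{\sin2\pi t}{2\pi}\,h_0'(t).
\]
Then $h_1(\nu)=k_\theta(\nu)$ and $h_1'(\nu)=0$ at all integers $\nu\ge0$, and $|h_1|+|h_1''|\lesssim4^{-t}$. Define an even function by
\[
h_\theta(t)=h_1(|t|)+\Lambda'\,2^{-|t|}\sin^2\pi t .
\]
For $|t-\nu|\le1/2$, we have $\sin^2\pi t\ge4(t-\nu)^2$. By Taylor's theorem, \eqref{eq:wells} holds for all $\theta$ once the integer $\Lambda'$ is large. Lemmas~\ref{le:scalar} and~\ref{le:lattice} show that $h_\theta$ is copositive for $\theta\notin U$. For $\theta\in U$ it is not copositive, since it extends $k_\theta$.

For $t\ge0$, the function $h_\theta(t/\pi)$ is a finite sum of damped sinusoids. They have decay rates $\tau$ or $J\tau$, rational frequencies, and amplitudes in $\K[\theta]$ of degree at most two. Its Laplace transform $H_\theta$ is therefore strictly proper, with a fixed monic Hurwitz denominator $a\in\K[s]$.

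Choose a rational $\varepsilon>0$ with $\varepsilon\|H_\theta\|_2\le1/4$ on $\Theta$. Scalar spectral factorization gives a unique monic Hurwitz polynomial $m_\theta$ such that
\[
\frac{m_\theta(s)m_\theta(-s)}{a(s)a(-s)}=1-\varepsilon\bigl(H_\theta(s)+H_\theta(-s)\bigr).
\]
This identity and the Tarski--Seidenberg theorem give the algebraic assertions. For $G_\theta=m_\theta/a$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
\|w\|^2-\|G_\theta w\|^2=\varepsilon\iint h_\theta\Bigl(\frac{t-t'}{\pi}\Bigr)w(t)w(t')\,dt\,dt' .
\end{equation}

The function $h_\theta$ is bounded, continuous, and integrable. If it is copositive, Riemann sums and density show that \eqref{eq:parseval} is nonnegative on $L_{2+}$. If it is not, replacing the masses of a violating family by narrow pulses makes \eqref{eq:parseval} negative. Finally, for a single pulse of unit energy, the right side tends to zero with the width of the pulse. Hence $\|G_\theta\|_{2+}\ge1$ for every $\theta$, and the theorem follows.
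\end{proofof}

\section{Main Results for the Finite Test Problem}\label{sec:finite}

We can now answer Problem~\ref{pb:finite}. Let $\mathcal M$ be the class of systems $\dot x=-x+w$, $z=Cx+Dw$ with given numbers $n_w,n_z$ of inputs and outputs. Let $\mathcal S$ be the class of scalar transfer functions $m(s)/a(s)$, with $m,a$ monic Hurwitz polynomials of a given degree $n$.

\begin{theorem}\label{th:finite}
There are fixed $n_w$, $n_z$, and $n$ for which the following statements hold.
\begin{itemize}
\item[(a)] Each of $\|G\|_{2+}<1$, $\|G\|_{2+}\le1$, and $\|G\|_{2+}=1$ is undecidable for $G\in\mathcal M$ with rational coefficients.
\item[(b)] The bound $\|G\|_{2+}\le1$ is undecidable for $G\in\mathcal S$ with coefficients in $\K$.
\item[(c)] The sets of real coefficients defined by $\|G\|_{2+}<1$ in $\mathcal M$, and by $\|G\|_{2+}\le1$ in $\mathcal M$ or in $\mathcal S$, are not semialgebraic. Hence none of them is described by the feasibility of semidefinite or copositive constraints of bounded size that are polynomial in the coefficients and the unknowns.
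\item[(d)] Let $\bar n(G)$ be any computable integer-valued function on the rational systems in $\mathcal M$. There is such a system with $\|G\|_{2+}<1$ for which \eqref{eq:COP} is infeasible for every $\gamma\in(0,1)$ and every positive filter of order at most $\bar n(G)$.
\end{itemize}
\end{theorem}

\begin{proofof}{Theorem~\ref{th:finite}}
Let $d=1$. The open intervals $I_N$ with centers $1/N$ and radii $1/(2N(N+1))$, for $N\ge1$, are disjoint. Let $U_-$ be the union of the sets $I_N\cap\Theta$ for which the $N$th Turing machine halts with output $0$. Let $U_+$ be the corresponding union for halting with any other output. Both sets are effectively open.

Fix the family given by Theorem~\ref{th:multi}. Then $\|G_{1/N}\|_{2+}$ is less than, greater than, or equal to $1$ according as machine $N$ halts with output $0$, halts with another output, or never halts. Each of these properties is undecidable, and $G_{1/N}$ is computable from $N$. This proves (a). Theorem~\ref{th:single} with $U=U_+$ proves (b) in the same way.

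The coefficients of both families are semialgebraic in $\theta$. If a set in (c) were semialgebraic, then $U_-$ or $U_+$ would be semialgebraic. Both have infinitely many connected components, so this is impossible. Semidefiniteness and copositivity are first-order conditions, which gives the second assertion of (c).

For a given order, the existence of a positive filter, a number $\gamma\in(0,1)$, and matrices $P_a,Q_a$ satisfying \eqref{eq:COP} is a first-order sentence. It is therefore decidable, and it implies $\|G\|_{2+}<1$. If (d) failed, checking all orders up to $\bar n(G)$ would decide this inequality, contrary to (a).
\end{proofof}

\begin{remark}
The results also affect design. There is an effectively open proper subset of $[0,1]$ that contains all computable points \cite{KL}. Use it as $U_+$ in Theorem~\ref{th:multi}, with $U_-=\emptyset$, or as $U$ in Theorem~\ref{th:single}. We obtain a family with one tuning parameter for which $\min_\theta\|G_\theta\|_{2+}=1$, but no minimizer is a computable real number.
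\end{remark}

\section{Conclusion}

We determined the regions that comparison of the $L_{2+}$ induced norm with a threshold can define in polynomial families of stable finite-dimensional systems (Theorem~\ref{th:multi}). For the nonstrict bound, we showed that the same regions occur for scalar transfer functions whose coefficients involve $\ln2/\pi$ (Theorem~\ref{th:single}). These results rule out a general decision algorithm and an exact bounded real lemma of finite size (Theorem~\ref{th:finite}). Working with upper and lower bounds, as in \cite{Ebihara}, is thus unavoidable in general.

Two single-input questions remain open: the nonstrict bound with rational coefficients, and the strict bound. The dimensions in Theorem~\ref{th:finite} are large, and we have not tried to minimize them.

\appendix

\section{Proof of Lemma~\ref{le:machine}}\label{ap:machine}

A counter machine has a finite set of states and a vector $\bar c$ of nonnegative integer counters. In state $q$, it reads $i=(q,\sgn\bar c)$, moves to a state $\nu(i)$, and adds to $\bar c$ a vector $\Delta(i)$ with entries in $\{0,\pm1\}$. It never decrements a zero counter. Such machines can carry out every algorithm on nonnegative integers \cite{Minsky}.

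We can therefore choose a machine that starts at $(q_0,0)$, runs forever, and generates the lists for $U_-$ and $U_+$ in parallel. It enters a special state $q_\pm$ exactly when it presents a ball for $U_\pm$, with center $\bar c^{\,\rm ctr}/\bar c^{\,\rm den}$ and radius $\bar c^{\,\rm rad}/\bar c^{\,\rm den}$. Thus $\theta\in U_\pm$ if and only if the machine visits $q_\pm$ with
\[
\rho_\theta(\bar c):=\bar c^{\,\rm rad}-|\bar c^{\,\rm den}\theta-\bar c^{\,\rm ctr}|_\infty>0 .
\]

One coordinate of $\zeta$ is kept equal to $1$. Constants below stand for multiples of that coordinate, so all the expressions are ReLU maps. Let $\beta(v)=\min(1,(2v-\frac12)_+)$. This equals $0$ for $v\le1/4$ and $1$ for $v\ge3/4$. For $i=(q,s)$, let $Z_i(b,c)$ be the minimum of $\beta(b_q)$, the numbers $\beta(c_j)$ with $s_j=1$, and the numbers $1-\beta(c_j)$ with $s_j=0$.

Write $e_q$ and $e_i$ for unit vectors. Given $\kappa\ge1$, say that $(b,c)$ \emph{represents} $(q,\bar c)$ if $|b-e_q|_\infty\le1/4$ and $c=\kappa\bar c$. In that case $Z(b,c)=e_i$ for $i=(q,\sgn\bar c)$.

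In discrete time, start from $(b,c)=(e_{q_0},0)$ and use
\[
b\mapsto\sum_iZ_i(b,c)e_{\nu(i)},\qquad c\mapsto c+\sum_iZ_i(b,c)\Delta(i).
\]
Taking positive parts of all updated coordinates does not change the orbit, which represents the run with $\kappa=1$. The outputs $Y_\pm=\min(\beta(b_{q_\pm}),\rho_\theta(c))_+$ have the required property.

In continuous time, add a linear oscillator generating $\sin t$, and put
\[
g_1=\min(1,(2\sin t)_+),\qquad g_2=\min(1,(-2\sin t)_+).
\]
Write $\sat_g(v)=\max(-g,\min(g,v))$ entrywise. With one more register $a$, consider
\begin{align*}
\dot a&=\sat_{g_1}\bigl(Z(b,c)-a\bigr), & a(0)&=0,\\
\dot b&=\sat_{g_2}\Bigl(\sum_i\beta(a_i)e_{\nu(i)}-b\Bigr), & b(0)&=e_{q_0},\\
\dot c&=\sum_i\min\bigl(g_2,\beta(a_i)\bigr)\Delta(i), & c(0)&=0 .
\end{align*}
Let $\kappa=\int_\pi^{2\pi}g_2\,dt\ge2\pi/3$. We show by induction that, at time $2\pi n$, the entries of $a,b$ lie in $[0,1]$ and $(b,c)$ represents the configuration after $n$ steps.

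During the next half period, $g_2=0$ and $(b,c)$ is constant. Each entry of $a$ moves monotonically toward the corresponding entry of $e_i=Z(b,c)$. On an interval of length $2\pi/3$ we have $g_1=1$, and there the error decays exponentially at unit rate. The final error is at most $e^{-2\pi/3}<1/4$.

During the second half period, $a$ is constant and $\beta(a)=e_i$. The same argument brings $b$ within $1/4$ of $e_{\nu(i)}$, while $c$ changes by exactly $\kappa\Delta(i)$. This completes the induction.

Whenever $g_1>0$, the pair $(b,c)$ represents a configuration of the run, and every configuration occurs in this way. Hence $Y_\pm=\min(g_1,\beta(b_{q_\pm}),\rho_\theta(c))_+$ are the required outputs. \qed

\section{Proof of (ii)$\Rightarrow$(i) in Theorem~\ref{th:multi}}\label{ap:converse}

We first check that $\gamma=\|G\|_{2+}$ can be approximated to any prescribed accuracy when \eqref{eq:G} is rational. We have
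\[
\|Gw\|^2=\|Dw\|^2+\iint w(t)^T\Psi(t-t')w(t')\,dt\,dt',
\]
where $\Psi$ is given on each half-line by an explicit decaying matrix exponential expression.

Let $\gamma_T$ be the gain over nonnegative inputs supported in $[0,T]$. Restrict an arbitrary $w\in L_{2+}$ to $[t_0,t_0+T]$, apply the bound $\gamma_T$, integrate over $t_0$, and divide by $T$. This leaves $\|w\|^2$ and $\|Dw\|^2$ unchanged and multiplies $\Psi(t)$ by $(1-|t|/T)_+$. Therefore
\[
\gamma_T^2\le\gamma^2\le\gamma_T^2+\frac1T\int_\R|t|\,\|\Psi(t)\|\,dt .
\]

Next, approximate $\Psi(t-t')$ in $L_2([0,T]^2)$ by a rational kernel that is constant on the cells of a rational grid. This changes $\gamma_T^2$ by at most the approximation error. The new problem depends on $w$ only through the means of $(w,|w|^2,|Dw|^2)$ over the grid intervals.

The mean of an integrable function with values in $\R^{n_w+2}$ lies in the convex hull of its range. By Carath\'eodory's theorem, the same means are produced by a nonnegative step function with $n_w+3$ pieces in each interval. The problem thus becomes a polynomial optimization problem in finitely many heights and lengths. Its value is computable by the Tarski--Seidenberg theorem, and so $\gamma$ can be approximated as claimed.

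For a polynomial family, stability and compactness of $\Theta$ give an integer $c$ such that
\[
\bigl|\|G_\theta\|_{2+}-\|G_{\theta'}\|_{2+}\bigr|\le\|G_\theta-G_{\theta'}\|_2\le c|\theta-\theta'|_\infty .
\]
Run through all rational centers $\theta\in\Theta$, all rational radii $r>0$, and all accuracies. List the ball for $U_-$ when the computation certifies $\|G_\theta\|_{2+}<1-cr$, and for $U_+$ when it certifies $\|G_\theta\|_{2+}>1+cr$. These lists exhaust the two sets in \eqref{eq:U}, which are clearly disjoint. \qed

\end{document}
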